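# The Optimal Regret–Communication Trade-off in Federated Linear Bandits with Finite Adversarial Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ clients that cooperate through a server on a $d$-dimensional linear contextual bandit, with $T$ pulls in total and $K$ obliviously chosen arms per pull. Fan et al. (2023) obtained regret $\tilde O(\sqrt{dT})$ with $O(dM^2\log d\log T)$ asynchronous communication rounds. We determine the whole trade-off between regret and communication up to universal constants, with no logarithmic slack, for $T\gtrsim(dM)^3$. Let $k=\min\{d,\log_2K\}$ and write the target regret as $\sqrt{\beta dT\log T}$. The target is unattainable if $\beta\ll k$ and needs no communication if $\beta\gg Mk$. In between, the optimal number of rounds is

$$\Theta\left(\min\left\{\frac{dM\log T}{\log(1+\beta)},\ \frac{dM^2\log T}{\beta\log(1+M)}\right\}\right).$$

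In particular, $O(dM\log T)$ rounds suffice for the centralized minimax regret $\Theta(\sqrt{kdT\log T})$, and this is optimal for bounded $K$. Our algorithm, FedILS, is fully asynchronous and runs in polynomial time. The lower bound holds even when the clients are synchronous and the server observes all data for free.

## 1 Introduction

In a federated linear bandit, clients face different contexts but share one reward parameter. Pooling their observations can reduce the total regret by a factor of $\sqrt M$, at the price of communication. Fan et al. (2023) initiated the study of this problem with finite action sets chosen by an oblivious adversary. Their main theorem gives regret $\tilde O(\sqrt{dT})$ with $O(dM^2\log d\log T)$ asynchronous rounds. Three questions remain.

The first is how many rounds are needed to match a centralized learner. The published asynchronous upper bounds are quadratic in $M$, whereas the lower bounds known in related models are at most linear in $M$.

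The second is whether the cost must grow with the horizon. The synchronous algorithm of Fan et al. has a cost independent of $T$. However, its regret bound contains extra powers of $\log T$, and for long horizons these exceed the whole $\sqrt M$ gain from cooperation. This question cannot be settled by bounds that ignore logarithms.

The third is what a smaller communication budget can achieve, and how the answer depends on the number of arms.

We answer all three questions. Table 1 lists the leading terms of the relevant bounds.

**Table 1: Regret and communication for time-varying action sets.**

| System | Reference | Regret | Communication rounds |
|---|---|---|---|
| Single player | Li et al. (2019) | $\sqrt{dT\log K\log T}\,\mathrm{poly}(\log\log KT)$ | N/A |
| Async, infinite arms | He et al. (2022) | $O(d\sqrt T\log T)$ | $O(dM^2\log T)$ |
| Async | Fan et al. (2023) | $O(\sqrt{dT\log^3T})$ | $O(dM^2\log d\log T)$ |
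| Sync | Fan et al. (2023) | $O(\sqrt{dT\log^3T})$ | $O(d^{3/2}M^{3/2}\log d)$ |
| Both | **Theorems 1 and 2** | $O(\sqrt{kdT\log T})$ | $O(dM\log T/G(k))$ |
| Both | **Theorem 4**, $k\lesssim\beta\lesssim Mk$ | $\sqrt{\beta dT\log T}$ | $\Theta(dM\log T/G(\beta))$ |

*The function $G$ is defined in (1). The entries for Fan et al. suppress the dependence on $K$, as in their paper.*

**Main contributions.**

- We design FedILS, in which a client measures uncertainty as if all $M$ clients had collected its unsent samples. We show that the error of this assumption adds to $\log K$ in the squared confidence radius, rather than multiplying it.
- FedILS attains the centralized minimax regret up to a constant with $O(dM\log T)$ rounds, and with fewer when $K$ is large. This improves both guarantees in the main theorem of Fan et al.
- We prove a matching lower bound at every level of regret. It shows that the factor $\log T$ is necessary: with $o(\log T)$ rounds, cooperation improves the worst-case regret by at most a constant factor.
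- The optimal cost has two regimes. It decays like $1/\log\beta$ up to $\beta=M$, and like $1/\beta$ afterwards.

## 2 Related Works

For finite oblivious action sets, the layered methods of Auer (2002) and Chu et al. (2011) have regret $\tilde O(\sqrt{dT})$. Li et al. (2019) proved the lower bound $\Omega(\sqrt{dT\log K\log T})$ and matched it up to iterated logarithms by varying the confidence level. For a fixed action set, Wang (2026) removes logarithms by tying the failure probability of a phase to its distance from the last phase. We calibrate our layers in the same way, and we pass to high probability through Markov's inequality, as Li et al. (2021) do. Obliviousness is essential, since adaptive action sets force a polynomial dependence on $K$ when $K\le d$ (Jin, 2026).

Federated linear bandits have been studied with synchronous clients (Wang et al., 2020; Huang et al., 2021) and with asynchronous clients (Li and Wang, 2022; He et al., 2022). For changing action sets, these protocols adapt the determinant test of Abbasi-Yadkori et al. (2011). Yang et al. (2026) shorten the messages by sketching, while their number of rounds stays quadratic in $M$.

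As for lower bounds, He et al. (2022) show that nearly $M$ rounds are needed. Min et al. (2023) prove that $\Omega(dM)$ rounds are needed in linear MDPs, and Amani et al. (2023) prove that $\Omega(dM)$ bits are needed with stochastic contexts. None of these bounds grows with $T$. Ruan et al. (2021) prove a horizon-dependent lower bound on policy switches. It does not bound communication, because a client may update its policy locally. Our hard instances adapt the multiscale constructions of Li et al. (2019) and Ruan et al. (2021). The comparison with a client that receives no messages follows Wang et al. (2020) and He et al. (2022).

Several other ingredients have precedents. Widths computed from unobserved samples appear in Desautels et al. (2014). Scaling a local term by the number of machines appears in distributed optimization (Ma et al., 2015). Reweighting samples to a prescribed width within a layer is taken from Zhao et al. (2023). Doubly exponential grids are standard in batched bandits (Perchet et al., 2016).

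## 3 System Model and Preliminaries

### 3.1 Problem Formulation

We use the model of Fan et al. (2023). At pull $t\in[T]$, client $i_t\in[M]$ sees contexts $x_{t,1},\dots,x_{t,K}$ in the unit ball of $\mathbb R^d$, where $K\ge2$. It selects an arm $a_t$ and privately observes

$$r_t=\theta^\top x_{t,a_t}+\zeta_t .$$

Here $\|\theta\|_2\le1$, and the noises $\zeta_t$ are independent, centered and 1-sub-Gaussian. An *instance* fixes $\theta$, the client order, the contexts and the noise laws in advance. The numbers $d,K,M,T$ are known. The regret is

$$R_T=\sum_{t=1}^T\Big(\max_a\theta^\top x_{t,a}-\theta^\top x_{t,a_t}\Big).$$

A *communication round* is one exchange between one client and the server, so synchronizing all clients costs $M$ rounds. We write $C_T$ for the total number of rounds.

In the **asynchronous** setting, the client order is arbitrary and only the active client may start an exchange, after its pull. In the **synchronous** setting, $M$ divides $T$, all clients pull simultaneously, and exchanges take place between these steps.

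### 3.2 Preliminaries

**Notation.** All constants hidden by $O$, $\Omega$ and $\Theta$ are universal. Let $\|x\|_A=\sqrt{x^\top Ax}$, $k=\min\{d,\log_2K\}$ and $L=\ln(e+MT/d)$. Define

$$G(\beta)=\max\Big\{\ln(1+\beta),\ \frac{\beta\ln(1+M)}M\Big\}.\tag{1}$$

The first term is the larger one for $\beta\le M$, and the second for $\beta\ge M$. The ratio $G(\beta)/\beta$ is nonincreasing.

**Local information.** A *sample* is a pair $(y,z)=(\eta x_{t,a_t},\eta r_t)$ with a weight $\eta\in(0,1]$. The algorithm consists of several *stages*. For each stage, a client holds a *downloaded set* of samples and a *buffer* of its own unsent samples. Both are initially empty. From them it forms

$$V=I+\sum_{\text{downloaded}}yy^\top,\qquad \Delta=\sum_{\text{buffer}}yy^\top,\qquad A=V+\Delta,\qquad \hat\theta=A^{-1}\sum_{\text{both sets}}zy .$$

**Exchanges.** In $\mathrm{Sync}(u)$, a client moves its buffer for stage $u$ into the server's collection for that stage. It then downloads that entire collection. Nothing from any other stage is transmitted. Only the sums $\sum yy^\top$ and $\sum zy$ need to be sent.

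## 4 The FedILS Framework

FedILS stands for federated inflated layered screening. It has three components.

**Inflated widths.** A client estimates $\theta$ with the matrix $A$, but measures the width of an arm with

$$U=V+M\Delta .$$

By concavity of $\ln\det$, the progress that $M$ clients measure in this way is, on average, a lower bound on their actual joint progress. This keeps communication low. The price is that $U$ overstates the client's information, by the amount

$$\Lambda=\operatorname{tr}(A^{-1}U)-d .$$

Lemma 3 shows that a confidence radius of order $\sqrt{k+\Lambda}$ is enough.

**Layers.** Arms are screened by layers $S,S-1,\dots,1$, where layer 1 is the most accurate. Given $\beta\ge1$ and $\delta\in(0,1)$, set

$$\ell=\ln(e/\delta),\qquad \alpha=200\sqrt{k+\beta\ell},\qquad w=\sqrt{dL/T}.$$

For $s\ge1$, set

$$\rho_s=\exp\big((3/2)^s\big),\qquad \epsilon_s=\alpha w\rho_s,\qquad w_s=w\rho_s^{7/8},\qquad \beta_s=\beta\rho_s^{1/8}.$$

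Layer $s$ has tolerance $\epsilon_s$ and width threshold $w_s$, and it can afford $\Lambda\le\beta_s$. Let $S$ be the largest $s$ with $\epsilon_s<1/2$, or $0$ if there is none.

**The feeder.** If all layers communicated separately, the finest ones would each cost about the same, and we would lose a factor $\log\log\beta$. To avoid this, we let one extra stage collect data for all of them.

If $\beta\le M$, let $J$ be the largest $s\in[S]$ with $\rho_s\le\beta^{1/6}$. If there is no such $s$, or if $\beta>M$, let $J=0$. When $J\ge1$, we insert a stage $F$, the *feeder*, immediately before layer $J$. It has threshold $w_F=w_J$ and eliminates no arms.

Each feeder sample receives an independent uniform *color* in $[J]$, and feeder messages carry one pair of sums per color. The feeder's own matrices use the samples of all colors. For $s\le J$, a client's downloaded set for layer $s$ also includes the samples of color $s$ in its downloaded set for $F$.

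> **Algorithm 1: Screening at pull $t$** (ties go to the smallest index)
>
> 1. Set $\mathcal A\leftarrow[K]$.
> 2. For each stage $u$ in order, using the statistics of client $i_t$ for that stage:
>    - Let $a$ maximize $\|x_{t,a}\|_{U^{-1}}$ over $\mathcal A$.
>    - *Width test.* If $\|x_{t,a}\|_{U^{-1}}>w_u$, pull $a$ and set $\eta=w_u/\|x_{t,a}\|_{U^{-1}}$. Add $(\eta x_{t,a},\eta r_t)$ to the buffer of stage $u$ and **stop**.
>    - *Elimination.* Otherwise the pull *passes* stage $u$. If $u$ is a layer $s$, keep only the arms $a'\in\mathcal A$ with $\hat\theta^\top x_{t,a'}\ge\max_{a''\in\mathcal A}\hat\theta^\top x_{t,a''}-2\epsilon_s$.
> 3. If all stages are passed, pull any arm in $\mathcal A$ and store nothing.

## 5 Asynchronous FedILS

### 5.1 Algorithm

Each stage $u$ has a budget $g_u$ for the growth of $\ln\det U$ between exchanges:

$$g_s=G(\beta_s)\quad(s>J),\qquad g_F=\tfrac14\ln\beta,\qquad g_s=\beta^{1/4}\quad(s\le J).$$

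Every new sample has $\|y\|_{U^{-1}}=w_u$, so it raises $\ln\det U$ by exactly $h_u=\ln(1+Mw_u^2)$. The communication rule is therefore a counter.

> **Algorithm 2: Async-FedILS**
>
> For $t=1,\dots,T$:
> 1. Client $i_t$ runs Algorithm 1.
> 2. If its buffer for a stage $u$ now holds $n_u=\lceil g_u/h_u\rceil$ samples, it calls $\mathrm{Sync}(u)$.

### 5.2 Performance Analysis

**Theorem 1.** *Let $\beta\ge1$ and $\delta\in(0,1)$. If $\beta>1$, assume $T\ge10dML\ln(eT/\delta)$. On every instance, Algorithm 2 always satisfies*

$$C_T=O\big(dML/G(\beta)\big).$$

*With probability at least $1-\delta$,*

$$R_T=O\Big(\sqrt{\big(k+\beta\ln(e/\delta)\big)\,dTL}+dML\Big).$$

*The same bound holds for $\mathbb E R_T$.*

*Remark 1.* Take $\beta=1$. For every horizon, we obtain regret $O(\sqrt{dTL\log(K/\delta)}+dML)$ with $O(dML)$ rounds. Compared with Theorem 1 of Fan et al., this saves a factor $M\log d$ in communication. It also removes from the regret both the sum over layers and the union bound over pulls and clients. Their proof contains an additive term as well, of order at least $d^{3/2}M\log(1+T/d)$.

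*Remark 2.* With $\delta=1/2$, raising $\beta$ from $1$ to $k$ changes the expected regret bound by only a constant factor. It divides the communication bound by $G(k)$. Larger action sets therefore make it cheaper to match a centralized learner.

**Communication cost analysis.** We outline the argument here and give the full proof in Appendix C. Among any $2M$ consecutive uploads of stage $u$, at least $M$ consist of samples collected after their sender downloaded a matrix dominating $W$, the server's matrix at the start of the group. Each of these satisfies $\ln\det(W+M\Delta)\ge\ln\det W+g_u$. Averaging over $M$ of them and using concavity, the server's log-determinant grows by at least $g_u$. Its total growth is at most $dL$, so stage $u$ uses $O(dML/g_u)$ rounds. The budgets are chosen so that $\sum_u1/g_u=O(1/G(\beta))$.

## 6 Synchronous FedILS

### 6.1 Algorithm

In each step, all clients run Algorithm 1. Those with a full buffer then call $\mathrm{Sync}$, in the order of their indices. No broadcast is used.

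### 6.2 Performance Analysis

**Theorem 2.** *Sync-FedILS satisfies all the guarantees of Theorem 1, under the same assumptions. Moreover, in both settings:*

*(i) expected regret $O(\sqrt{MkdTL}+dML)$ is attainable without communication;*

*(ii) for every $\omega>0$, expected regret $O(\sqrt{kdTL^{1+1/\omega}}+dML)$ is attainable with $O(dM^{1+\omega})$ rounds.*

The proof is in Appendix D.

*Remark 3.* For fixed $\omega\le1/2$, part (ii) improves the horizon-independent cost $O(d^{3/2}M^{3/2}\log d)$ of Fan et al. for regret $\tilde O(\sqrt{dT})$. It also does not require synchrony.

## 7 Optimality of FedILS

### 7.1 Lower Bound

We prove the lower bound for a larger class, which we call *general protocols*. All parties share a random seed and see the time and every context presented so far. The server also sees every past action and reward for free. Before any pull, it may send messages of any length to any clients, and $C_T$ counts these messages. A client acts on the common information, its own past rewards and the messages it has received. Both settings of Section 3.1 are special cases.

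**Theorem 3.** *Let $d\ge2$ and suppose that $H=\lfloor\frac13\ln(T/(d^2M))\rfloor\ge1$. Let $\kappa$ be an integer with $1\le\kappa\le\min\{d-1,\log_2K\}$, and let $b\in[1,M]$. Consider a general protocol on instances with round-robin client order and standard Gaussian noise. Suppose that $b=1$, or that on every such instance*

$$\mathbb EC_T\le\frac{dMH}{32\kappa(1+\ln b)}.$$

*Then some such instance has $\mathbb ER_T\ge\frac1{96}\sqrt{\kappa b\,dTH}$.*

The proof is in Appendix E. The instances test the digits of $\theta$ one scale at a time, in $\kappa$ coordinates at once. A message that is more than about $\log b$ scales old says little about the current digits.

*Remark 4.* Take $b=M$ and the largest admissible $\kappa$. Fix $d,K,M$ and let $T\to\infty$. Every protocol with $o(\log T)$ rounds then has regret $\Omega(\sqrt{MkdT\log T})$, which is the rate without communication. Thus the extra logarithms in horizon-independent guarantees, such as Theorem 2(ii), cannot all be removed.

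### 7.2 The Trade-off

Fix either setting. Let $C^*(\beta)$ be the infimum of all $C$ for which some protocol satisfies, on every instance,

$$\mathbb ER_T\le\sqrt{\beta dT\ln T}\qquad\text{and}\qquad\mathbb EC_T\le C .$$

**Theorem 4.** *There are universal constants $c_1,c_2,c_3>0$ such that the following holds in both settings, for all $d,K\ge2$, $M\ge1$ and $T\ge c_3(dM)^3$.*

*(a) If $\beta\le c_1k$, no protocol meets the regret target.*

*(b) If $c_2k\le\beta\le c_1Mk$, then*

$$C^*(\beta)=\Theta\Big(\frac{dM\ln T}{G(\beta)}\Big)=\Theta\left(\min\left\{\frac{dM\ln T}{\ln(1+\beta)},\ \frac{dM^2\ln T}{\beta\ln(1+M)}\right\}\right).$$

*(c) If $\beta\ge c_2Mk$, then $C^*(\beta)=0$.*

The proof is in Appendix F.

*Remark 5.* Let $M\ge c_2/c_1$ and $\beta=c_2k$, which is the centralized minimax rate up to a constant. The optimal cost is then:

- $\Theta(dM\log T)$ for $K=2$;
- $\Theta(dM\log T/\log\log K)$ for $4\le K\le2^{\min\{d,M\}}$;
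- $\Theta(dM^2\log T/(k\log M))$ for $k\ge M$.

For $K=2$, a factor of only $\Theta(\log M)$ in communication separates the full $\sqrt M$ gain from a constant gain.

## 8 Conclusion

We have determined, up to universal constants, how many communication rounds each level of regret requires in federated linear bandits with finite adversarial actions. Synchrony, server-initiated messages and free uploads do not change the answer. The characterization assumes known $M$ and $T$, with $T\gtrsim(dM)^3$, and it counts rounds rather than bits. We leave the trade-off at shorter horizons open.

## Appendix A. Supporting Lemmas

Write $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$.

**Lemma 1.** *Let $X_1,\dots,X_N$ be centered sub-Gaussian variables, possibly dependent, with variance proxies $\sigma_j^2$. For $p\ge2$,*

$$\Big\|\big(\textstyle\sum_jX_j^2\big)^{1/2}\Big\|_{L^p}\le2\sqrt{p\textstyle\sum_j\sigma_j^2},\qquad \big\|\max_j|X_j|\big\|_{L^p}\le4\sqrt{p+\log_2N}\,\max_j\sigma_j .$$

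*Proof.* Integrating the sub-Gaussian tail gives $\mathbb E|X_j|^p\le p(2\sigma_j^2)^{p/2}\Gamma(p/2)$, so $\|X_j\|_{L^p}\le2\sigma_j\sqrt p$. The first claim follows from the triangle inequality in $L^{p/2}$. For the second, put $p'=p+\log_2N$. The $L^{p'}$ norm of the maximum is at most $N^{1/p'}\cdot2\sqrt{p'}\max_j\sigma_j$, and $N^{1/p'}\le2$. ∎

**Lemma 2** (matrix Chernoff bound; Tropp, 2012, Theorem 1.1). *Let $X_j$ be finitely many independent $d\times d$ matrices with $0\preceq X_j\preceq RI$ and $\sum_j\mathbb EX_j=\mu I$. Then*

$$\mathbb P\big(\lambda_{\min}(\textstyle\sum_jX_j)\le\mu/2\big)\le d\,e^{-\mu/(8R)}.$$

## Appendix B. Lemmas for the Screening Subroutine

We first justify the inflated widths for a fixed design.

**Lemma 3.** *Fix vectors $y_\tau$ and weights $\eta_\tau\in[0,1]$. Let $z_\tau=\theta^\top y_\tau+\eta_\tau\zeta_\tau$ with independent centered 1-sub-Gaussian $\zeta_\tau$. Put $A=I+\sum y_\tau y_\tau^\top$ and $\hat\theta=A^{-1}\sum z_\tau y_\tau$. Fix $U\succeq A$ with $\operatorname{tr}(A^{-1}U)-d\le B$, where $B\ge1$. Let $\mathcal X$ be a fixed set of at most $K$ vectors with $\|x\|_{U^{-1}}\le1$. Then for $p\ge2$,*

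$$\Big\|\max_{x\in\mathcal X}|x^\top(\hat\theta-\theta)|\Big\|_{L^p}\le17\sqrt{k+pB}.$$

*Proof.* Let $\xi=\sum\eta_\tau\zeta_\tau y_\tau$. For every vector $v$, the variable $v^\top\xi$ has variance proxy $\|v\|_A^2$. We have

$$\hat\theta-\theta=U^{-1}\xi+(A^{-1}-U^{-1})\xi-A^{-1}\theta .$$

Let $P=U^{1/2}A^{-1}U^{1/2}$. Its eigenvalues satisfy $\mu_j\ge1$ and $\sum_j(\mu_j-1)\le B$.

*First term.* Since $A\preceq U$, the variable $v^\top U^{-1/2}\xi$ has variance proxy 1 whenever $\|v\|_2\le1$. By Lemma 1, $\max_x|x^\top U^{-1}\xi|$ has $L^p$ norm at most $4\sqrt{p+\log_2K}$. This maximum is also at most $\|U^{-1/2}\xi\|_2$, which is at most twice the maximum over a $\frac12$-net of the sphere with at most $5^d$ points. That gives the bound $8\sqrt{p+3d}$. The smaller of the two bounds is at most $8\sqrt{p+3k}\le14\sqrt{k+pB}$.

*Second term.* For all $x\in\mathcal X$,

$$|x^\top(A^{-1}-U^{-1})\xi|\le\|(P-I)U^{-1/2}\xi\|_2 .$$

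The coordinates of the vector on the right have variance proxies that sum to

$$\operatorname{tr}\big((P-I)P^{-1}(P-I)\big)=\sum_j\frac{(\mu_j-1)^2}{\mu_j}\le B .$$

By Lemma 1, this term contributes at most $2\sqrt{pB}$.

*Third term.* Since $A\succeq I$ and $P\preceq(1+B)I$, we have $|x^\top A^{-1}\theta|\le\|x\|_{A^{-1}}\le\sqrt{1+B}\le\sqrt{pB}$. ∎

Next we show that each layer may be treated as a fixed design, following the argument of Auer (2002). If there is a feeder, draw one color per pull in advance, independently of the noise. A color is used only if its pull becomes a feeder sample.

Fix a layer $s$. Let $Q$ be the set of pulls that become samples of a layer $s'>s$, or feeder samples of color greater than $s$. The *record* of layer $s$ lists, for each $t$:

- whether pull $t$ reaches layer $s$, and with which candidate set;
- the indices, vectors $y$ and weights of the samples in client $i_t$'s downloaded set and buffer for layer $s$.

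**Lemma 4.** *Condition on the colors, on $Q$ and on $(\zeta_\tau)_{\tau\in Q}$. Then the record of layer $s$ is fixed. The noises of the samples used by layer $s$ are independent and have their original laws.*

*Proof.* Fix the colors, and simulate every pull only as far as the width test of layer $s$. The stages involved read nothing from later stages, because an exchange carries only the data of the stage that triggered it. Width tests, weights and counters read no rewards. The simulation therefore needs rewards only for the eliminations in layers $s'>s$, and these rewards have indices in $Q$. It decides whether $\tau\in Q$ before reading $\zeta_\tau$.

Fix $Q_0\subseteq[T]$. Suppose that two noise vectors agree on $Q_0$ and that the first produces $Q=Q_0$. By induction on $t$, the second produces the same simulation. Hence the event $\{Q=Q_0\}$, and the record on this event, depend only on $(\zeta_\tau)_{\tau\in Q_0}$. The remaining noises keep their product law. Finally, the samples in any estimator of layer $s$ have distinct indices outside $Q$. ∎

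If pull $t$ passes layer $s$, and the client's matrices for that layer satisfy $\Lambda\le\beta_s$, define

$$E_{t,s}=\max_{a\in\mathcal A}|x_{t,a}^\top(\hat\theta-\theta)|,$$

where $\mathcal A$ is the candidate set before elimination. Otherwise put $E_{t,s}=0$. Let

$$Z=\sum_{t=1}^T\sum_{s=1}^S(E_{t,s}-\epsilon_s)_+ .$$

**Lemma 5.** $\mathbb EZ\le\delta\alpha wT/2$.

*Proof.* Put $p_s=\ell+2\ln\rho_s$. Then $2\le p_s\le16\ell\rho_s^{1/8}$. Both conditions in the definition of $E_{t,s}$ are determined by the record. When they hold, every candidate has $\|x_{t,a}\|_{U^{-1}}\le w_s$. Lemmas 3 and 4 give

$$\|E_{t,s}\|_{L^{p_s}}\le17w_s\sqrt{k+p_s\beta_s}\le68\,w\rho_s\sqrt{k+\beta\ell}\le\epsilon_s/e .$$

Therefore

$$\mathbb E(E_{t,s}-\epsilon_s)_+\le\epsilon_s\,\mathbb E\big[(E_{t,s}/\epsilon_s)^{p_s}\big]\le\epsilon_se^{-p_s}=\frac{\delta\alpha w}{e\rho_s}.$$

Sum over $t$ and $s$, using $\sum_s1/\rho_s\le1$. ∎

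**Lemma 6.** *Consider an elimination with tolerance $\epsilon$ in which every estimate has error at most $E$. Let $\mu^*$ be the best mean before elimination. Then the best surviving mean is at least $\mu^*-2(E-\epsilon)_+$, and every surviving mean is at least $\mu^*-4\epsilon-2(E-\epsilon)_+$.*

*Proof.* If the best arm is removed, the empirical leader has estimate above $\mu^*-E+2\epsilon$. Its mean then exceeds $\mu^*-2(E-\epsilon)$, and it survives. Every survivor has estimate at least $\mu^*-E-2\epsilon$, and hence mean at least $\mu^*-2E-2\epsilon$. ∎

## Appendix C. Supporting Lemmas and Proofs for Async-FedILS

**Proof outline.** We first count the exchanges and samples of each stage. We then show that $\Lambda\le\beta_s$ in every layer $s$. Finally, we sum over the stages.

Consider a buffer $y_1,\dots,y_m$ of stage $u$, and let $\Delta_j=\sum_{l\le j}y_ly_l^\top$. Let $V_j$ be the client's matrix $V$ when $y_j$ was collected, so that $\|y_j\|_{(V_j+M\Delta_{j-1})^{-1}}=w_u$. For every $W\succ0$, the matrix determinant lemma gives

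$$\ln\frac{\det(W+M\Delta_m)}{\det W}=\sum_{j=1}^m\ln\Big(1+M\|y_j\|^2_{(W+M\Delta_{j-1})^{-1}}\Big).$$

Consequently,

$$\ln\frac{\det(W+M\Delta_m)}{\det W}\ \begin{cases}\ge mh_u&\text{if }W\preceq V_j\text{ for all }j,\\ \le mh_u&\text{if }W\succeq V_j\text{ for all }j.\end{cases}\tag{2}$$

A client's matrix $V$ never decreases, and during screening its buffer holds at most $n_u-1<g_u/h_u$ samples. Taking $W$ to be the current $V$ in (2), we find that during screening

$$\ln(\det U/\det V)\le g_u,\qquad\text{and hence}\qquad U\preceq e^{g_u}V .\tag{3}$$

**Lemma 7.** *Stage $u$ makes at most $4dML/g_u$ exchanges and collects at most $5dL(M+w_u^{-2})$ samples.*

*Proof.* Apply (2) with $W=I$. By the AM–GM inequality, any buffer of size $m$ satisfies

$$mh_u\le\ln\det(I+M\Delta_m)\le d\ln(1+MT/d)\le dL .\tag{4}$$

Let $N$ be the number of exchanges of stage $u$, and split them into consecutive groups of $2M$. Fix a complete group. Let $W$ and $W'$ be the matrices $I+\sum yy^\top$ of the server's collection before and after the group.

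As in He et al. (2022), set aside each client's first upload in the group. At least $M$ uploads remain. Choose $M$ of them, with Gram matrices $\Delta^{(1)},\dots,\Delta^{(M)}$. Each was collected entirely while its client had $V\succeq W$. By monotonicity and concavity of $\ln\det$, and then by (2),

$$\ln\det W'\ge\ln\det\Big(\frac1M\sum_{j=1}^M\big(W+M\Delta^{(j)}\big)\Big)\ge\frac1M\sum_{j=1}^M\ln\det\big(W+M\Delta^{(j)}\big)\ge\ln\det W+n_uh_u .$$

The server's log-determinant stays in $[0,dL]$. Hence $N\le2M(1+dL/(n_uh_u))$. If $N\ge1$, then (4) gives $n_uh_u\le dL$. In all cases,

$$N\le\frac{4dML}{n_uh_u}\le\frac{4dML}{g_u}.$$

Thus at most $4dML/h_u$ samples are uploaded. By (4), at most $dML/h_u$ remain in buffers at the end. The second claim follows from $1/\ln(1+x)\le1+1/x$. ∎

For $J\ge1$, let $\mathcal E$ be the following event: for every state of the server's feeder collection and every color $s\in[J]$,

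$$I+\sum_{\text{color }s}yy^\top\ \succeq\ \frac1{2J}\Big(I+\sum_{\text{all colors}}yy^\top\Big).$$

For $J=0$, let $\mathcal E$ be the whole probability space.

When $J\ge1$, we have $1<\beta\le M$, so the horizon assumption of Theorem 1 applies. Put $R=\beta^{1/4}w_J^2$. Since $4J\le\rho_J\le\beta^{1/6}$,

$$4JR\le\beta^{1/4}\rho_J^{11/4}w^2\le\beta^{3/4}w^2\le Mw^2\le\frac1{10\ln(eT/\delta)} .\tag{5}$$

**Lemma 8.** $\mathbb P(\mathcal E^c)\le\delta/(2T)$.

*Proof.* Assume $J\ge1$ and condition on all the noises. Neither the feeder's decisions nor the layers before it depend on colors. So the feeder's samples and upload times are now fixed, while the colors remain independent and uniform.

Fix a color $s$ and a state $W=I+\sum yy^\top$ of the collection. When a sample $y$ of this state was collected, its client had $V\preceq W$ and, by (3), $U\preceq\beta^{1/4}V$. Hence $\|y\|^2_{W^{-1}}\le R$.

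Apply Lemma 2 to the matrices $\mathbf 1\{y\text{ has color }s\}\,W^{-1/2}yy^\top W^{-1/2}$, together with the deterministic matrix $W^{-1}/J$ split into equal pieces of norm at most $R$. Their expectations sum to $I/J$. By (5), the required inequality fails with probability at most

$$d\,e^{-1/(8JR)}\le d\big(\delta/(eT)\big)^5 .$$

The initial state satisfies the inequality trivially. Take a union bound over at most $T$ further states and $J$ colors, using $d,J\le T$. ∎

**Lemma 9.** *On $\mathcal E$, we have $\Lambda\le\beta_s$ whenever a client screens with layer $s$.*

*Proof.* Note that $\Lambda=(M-1)\operatorname{tr}(A^{-1}\Delta)$.

*Case $s>J$.* Let $\nu_j$ be the eigenvalues of $V^{-1/2}\Delta V^{-1/2}$, and put $\lambda_j=1+M\nu_j$. By (3), $\sum_j\ln\lambda_j\le G(\beta_s)$. Also,

$$\Lambda=\sum_j\frac{(M-1)\nu_j}{1+\nu_j}\le\sum_j\min\{\lambda_j-1,M\}.$$

If $\beta_s\le M$, the right side is at most $\prod_j\lambda_j-1\le e^{G(\beta_s)}-1=\beta_s$. If $\beta_s>M$, use the inequality $\min\{\lambda-1,M\}\le M\ln\lambda/\ln(1+M)$, which holds for $\lambda\ge1$ by concavity of the logarithm. The right side is then at most $MG(\beta_s)/\ln(1+M)=\beta_s$.

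*Case $s\le J$.* Let $y=\eta x$ be in the buffer, and let $V_F$ be the client's downloaded feeder matrix when $y$ was collected. That pull passed the feeder, so (3) gives $\|x\|^2_{V_F^{-1}}\le R$. On $\mathcal E$, the client's current matrix for layer $s$ satisfies $V\succeq V_F/(2J)$. By (5),

$$\|y\|^2_{V^{-1}}\le2JR\le\beta^{3/4}w^2/2 .$$

Since $Mw^2\le1$, we have $h_s\ge\ln(1+Mw^2)\ge Mw^2/2$. The buffer therefore holds at most $2\beta^{1/4}/(Mw^2)$ samples. It follows that

$$\Lambda\le M\sum_{\text{buffer}}\|y\|^2_{V^{-1}}\le\beta\le\beta_s .\qquad∎$$

**Proof of Theorem 1.**

*Communication cost.* By Lemma 7, it suffices to show that $\sum_u1/g_u=O(1/G(\beta))$.

If $\beta>M$, then $J=0$ and $g_s=G(\beta)\rho_s^{1/8}$. The claim follows because $\sum_s\rho_s^{-1/8}$ converges.

If $\beta\le M$, then $G(\beta)=\ln(1+\beta)$. Layers $s>J$ exist only if $J<S$, and then $\ln\rho_{J+1}\ge\max\{\frac32,\frac16\ln\beta\}$. These layers have $g_s\ge\frac18\ln\rho_s$, so

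$$\sum_{s>J}\frac1{g_s}\le\frac{24}{\ln\rho_{J+1}}=O\Big(\frac1{\ln(1+\beta)}\Big).$$

If $J\ge1$, then $\beta\ge\rho_1^6=e^9$. The feeder and the layers $s\le J$ contribute

$$\frac4{\ln\beta}+J\beta^{-1/4}\le\frac4{\ln\beta}+\beta^{-1/12}=O\Big(\frac1{\ln(1+\beta)}\Big).$$

*Regret.* Work on $\mathcal E$. By Lemma 9, $E_{t,s}$ is the actual estimation error in every elimination. Apply Lemma 6 successively to the layers that pull $t$ passes. Apart from the term $2\sum_s(E_{t,s}-\epsilon_s)_+$, the regret of this pull is at most:

- $\min\{2,4\epsilon_{s+1}\}$ if it becomes a sample of layer $s$;
- $\min\{2,4\epsilon_{J+1}\}$ if it becomes a feeder sample;
- $4\epsilon_1$ if it passes all stages.

These bounds also cover a pull that passes no layer, since every gap is at most $2\le4\epsilon_{S+1}$. The feeder has the same threshold as layer $J$, so Lemma 7 gives

$$R_T\le2Z+4\epsilon_1T+10dL\sum_{s=1}^S\min\{2,4\epsilon_{s+1}\}\,(M+w_s^{-2}).$$

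We have $\epsilon_{s+1}w_s^{-2}=(\alpha/w)\rho_s^{-1/4}$, and $\sum_s\rho_s^{-1/4}$ converges. Also $\epsilon_{s+1}\ge2\epsilon_s$ and $\epsilon_S<1/2$, so $\sum_{s\le S}\min\{2,4\epsilon_{s+1}\}\le6$. Hence, on $\mathcal E$,

$$R_T\le2Z+O\big(\alpha wT+\alpha dL/w+dML\big).\tag{6}$$

By Lemma 5 and Markov's inequality, $Z\le\alpha wT$ with probability at least $1-\delta/2$. Together with Lemma 8 and $w=\sqrt{dL/T}$, this proves the high-probability bound. For the expectation, use Lemma 5 in (6), and note that $\mathcal E^c$ contributes at most $2T\,\mathbb P(\mathcal E^c)\le1$. ∎

## Appendix D. Proof of Theorem 2

Number the pulls within each step by client index. Appendices B and C use only two facts about the timing of exchanges:

1. A full buffer is synchronized before its client's next pull.
2. The times and order of a stage's exchanges are determined by the indices of that stage's samples.

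Both hold for Sync-FedILS, so the proof of Theorem 1 applies.

*(i)* Each client runs its own copy of the one-client algorithm with $\beta=1$ and $\delta=1/2$, and simulates the server locally. There is no feeder, so the proofs of Lemma 5 and (6) are valid for any $w>0$ and any number $T_i\le T$ of pulls. Client $i$ therefore has expected regret

$$O\big(\sqrt k\,(wT_i+dL/w)+dL\big).$$

Choose $w=\sqrt{dML/T}$ and sum over the clients.

*(ii)* If $L\le M^\omega$, run FedILS with $\beta=1$ and $\delta=1/2$. It uses $O(dML)=O(dM^{1+\omega})$ rounds. Otherwise $M<L^{1/\omega}$, and (i) gives the stated regret without communication. ∎

## Appendix E. Proof of Theorem 3

**Parameters.** Put

$$D=\Big\lfloor\frac{d-1}\kappa\Big\rfloor,\qquad n=\Big\lfloor\frac T{DHM}\Big\rfloor,\qquad \gamma^2=\frac b{36Mn},\qquad q=1+\lfloor\ln b\rfloor .$$

Since $T\ge d^2Me^{3H}\ge DHM$, we have

$$\frac d{4\kappa}\le D\le\frac d\kappa,\qquad nDHM\ge\frac T2,\qquad \frac{bDH}{36T}\le\gamma^2\le\frac{bDH}{18T},\qquad 9^q\ge b.\tag{7}$$

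**Instances.** Index the coordinates by $0,\dots,d-1$, with standard basis vectors $e_v$. Choose $D$ disjoint *blocks* of size $\kappa$ in $\{1,\dots,d-1\}$. Draw independent uniform signs $\sigma_{v,j}$ for $v\in[d-1]$ and $j\in[H]$, and set

$$\theta_0=\frac12,\qquad \theta_v=\frac1{\sqrt d}\sum_{j=1}^H3^{-j}\sigma_{v,j},\qquad \theta_v^{<j}=\frac1{\sqrt d}\sum_{j'<j}3^{-j'}\sigma_{v,j'} .$$

Then $|\theta_v|$ and $|\theta_v^{<j}|$ are at most $1/(2\sqrt d)$ for $v\ge1$, so $\|\theta\|_2\le1$.

The blocks are presented one after another. Each block has phases $j=1,\dots,H$, and each phase consists of $n$ round-robin sweeps of the clients. In phase $j$ of block $\mathcal B$, the arms are indexed by $a\in\{\pm1\}^{\mathcal B}$ and have contexts

$$x_a=\gamma\sqrt d\,3^j\sum_{v\in\mathcal B}a_v\big(e_v-2\theta_v^{<j}e_0\big).$$

If $K>2^\kappa$, arms are repeated in a fixed pattern. All contexts after the last block are zero. The contexts are admissible, because (7) and $H9^H\le e^{3H}$ give

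$$\|x_a\|_2^2\le\gamma^2d\,9^H\Big(\kappa+\frac{\kappa^2}d\Big)\le2\kappa d\gamma^29^H\le\frac{d^2MH9^H}{9T}\le1 .$$

The mean reward of arm $a$ in this phase is

$$\theta^\top x_a=\gamma\sum_{v\in\mathcal B}a_v\sum_{j'=j}^H3^{j-j'}\sigma_{v,j'} .\tag{8}$$

The inner sum has sign $\sigma_{v,j}$ and magnitude at least $1/2$. Thus the regret of arm $a$ is at least $\gamma\,|\{v\in\mathcal B:a_v\ne\sigma_{v,j}\}|$.

**One sign.** Fix a client $i$, a block $\mathcal B$, a phase $j$ and a coordinate $v\in\mathcal B$. Condition on the seed and on all signs other than $\sigma_{v,j}$.

The two values of $\sigma_{v,j}$ give identical contexts up to the end of this phase. They also give identical mean rewards in all earlier blocks. By (8), in phase $j'\le j$ of block $\mathcal B$, the two means of every arm differ by $2\gamma3^{j'-j}$ in absolute value. So each reward observed in that phase contributes $2\gamma^29^{j'-j}$ to the KL divergence, whichever arm is pulled.

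Let the *window* consist of phases $\max\{1,j-q+1\},\dots,j$ of block $\mathcal B$. Define an *isolated copy* of client $i$ as follows. It starts from the client's actual state at the beginning of the window. It then follows the client's decision rule as though no message arrives, using the same noises. On histories where this rule is undefined, it pulls a fixed arm.

The copy's actions are determined by the entire history before the window and by its own rewards inside the window. By the chain rule and (7), the KL divergence between the laws of these data under the two values of $\sigma_{v,j}$ is at most

$$2\gamma^2Mn\sum_{m\ge q}9^{-m}+2\gamma^2n\sum_{m\ge0}9^{-m}=\frac{b\,9^{-q}}{16}+\frac b{16M}\le\frac18 .$$

By Pinsker's inequality, the total variation distance is at most $1/4$. Hence, at each of its pulls in phase $j$, the copy chooses $a_v\ne\sigma_{v,j}$ with probability at least $3/8$. This remains true after averaging over the seed and the other signs.

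Assign each message to the pull that it precedes. Let $\pi_{i,\mathcal B,j}$ be the probability that client $i$ receives a message in the window, including the randomness of the signs. If it receives none, it acts exactly as its copy. Therefore, at each of its pulls in phase $j$,

$$\mathbb P(a_v\ne\sigma_{v,j})\ge\tfrac38-\pi_{i,\mathcal B,j}.\tag{9}$$

If $b=1$, the entire history of all clients through phase $j$ has KL divergence at most $2\gamma^2Mn\cdot\frac98=\frac1{16}$. In that case (9) holds without the term $\pi_{i,\mathcal B,j}$, whatever the communication.

**Summation.** A message lies in at most $q$ windows of its recipient. Under the communication hypothesis, (7) gives

$$\sum_{i,\mathcal B,j}\pi_{i,\mathcal B,j}\le q\,\mathbb EC_T\le\frac{dMH}{32\kappa}\le\frac{DHM}8 .$$

In both cases of the theorem, summing (9) over coordinates and pulls and using (7) yields

$$\mathbb ER_T\ge\gamma\kappa n\cdot\frac{DHM}4\ge\frac{\gamma\kappa T}8\ge\frac1{48}\sqrt{\kappa^2bDHT}\ge\frac1{96}\sqrt{\kappa b\,dTH}.$$

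This is an average over the signs, so some fixed choice of signs attains it. For that choice, $\theta$ and all contexts are fixed in advance. ∎

## Appendix F. Proof of Theorem 4

Choose $c_3$ large enough that $T\ge c_3(dM)^3$ implies

$$L\le2\ln T,\qquad H\ge\tfrac1{18}\ln T,\qquad dML\le\sqrt{dTL},\qquad T\ge10dML\ln(2eT).$$

This is possible because $dM\le T^{1/3}$ and $T\ge c_3$.

**Upper bounds.** For (b), run FedILS with $\delta=1/2$ and parameter $\beta/c_2\ge k\ge1$. By Theorems 1 and 2, the expected regret is $O(\sqrt{(\beta/c_2)\,dT\ln T})$. This meets the target when $c_2\ge1$ is large enough. Since $G(\beta/c_2)\ge G(\beta)/c_2$, the cost is $O(dM\ln T/G(\beta))$. Part (c) follows from Theorem 2(i), again for large enough $c_2$.

**Lower bounds.** Put $c=36\cdot96^2$ and $c_1=1/(2c)$. Whenever $\kappa b\ge c\beta$, the regret in Theorem 3 exceeds the target $\sqrt{\beta dT\ln T}$. The largest admissible block size is

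$$\kappa_{\max}=\min\{d-1,\lfloor\log_2K\rfloor\}\ge k/2 .$$

For (a), take $b=1$ and $\kappa=\kappa_{\max}\ge c\beta$.

For (b), there are two cases.

- If $c\beta\le M$, take $\kappa=1$ and $b=c\beta$. Then $\kappa(1+\ln b)=O(\ln(1+\beta))$, since $\beta\ge1$.
- If $c\beta>M$, take $b=M$ and $\kappa=\lceil c\beta/M\rceil$. This is admissible because $c\beta/M\le k/2\le\kappa_{\max}$. Then $\kappa(1+\ln b)=O(\beta\ln(1+M)/M)$.

In both cases, $\kappa b\ge c\beta$ and $\kappa(1+\ln b)=O(G(\beta))$. By Theorem 3, any protocol that meets the target has, on some instance,

$$\mathbb EC_T>\frac{dMH}{32\kappa(1+\ln b)}=\Omega\Big(\frac{dM\ln T}{G(\beta)}\Big).\qquad∎$$
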